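\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Obs}{\mathrm{Obs}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
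\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the $L_p$-independence of stabilizability and null-controllability for semigroups with kernel bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether control properties of a diffusion equation on $L_p$ depend on $p$. The underlying space has polynomial volume growth, the semigroup satisfies kernel bounds weaker than Gaussian or Poisson bounds, the control operator is a bounded multiplication operator, and controls are $L_r$ in time for some $r>1$. We prove that open-loop stabilizability for one $p\in(1,\infty]$ yields a single bounded linear feedback which stabilizes the system in every $L_p$, $p\in[1,\infty]$. Likewise, null-controllability in all times passes from one $p\in(1,\infty]$ to all $p\in[1,\infty]$, with a common linear control law, provided that the control cost satisfies Levinson's condition $\int_0^1\ln_+\ln_+K(T)\drm T<\infty$. This condition is sharp, already for one-dimensional Schr\"odinger operators. For the harmonic oscillator we construct control sets whose minimal null-control time is an explicit non-constant function of $p$. As an application we treat elliptic operators with Lipschitz coefficients and their fractional powers in $L_p(\R^d)$, controlled from thick sets.
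\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 47D06, 35Q93, 47N70, 93D15, 93B05, 93B07.
\\[1ex]
\textsf{\textbf{Keywords.}} Stabilizability, null-controllability, $L_p$-independence, kernel bounds, linear feedback, Levinson's condition
\end{abstract}

\section{Introduction}

Let $\Omega$ be a metric measure space, $(S_t)_{t\ge0}$ a $C_0$-semigroup on $L_2(\Omega)$ with generator $-A$ which acts on all spaces $L_p(\Omega)$, and $B$ a bounded multiplication operator, typically the indicator function $\1_E$ of a control set. Every $p\in[1,\infty]$ then gives rise to a control system
\begin{equation}\label{eq:system}
\dot f(t)=-Af(t)+Bu(t),\qquad t>0,\qquad f(0)=f_0\in L_p(\Omega),
\end{equation}
with a control function $u\in L_r((0,\infty);L_p(\Omega))$. The spectrum of $A$ is known to be independent of $p$ under suitable kernel and volume bounds, see \cite{HV86,Stu93,Are94}. The subject of this paper is the corresponding question for stabilizability and null-controllability of \eqref{eq:system}.

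For $p=2$ there is a well-developed theory. Null-controllability follows from uncertainty principles by the Lebeau--Robbiano strategy \cite{LR95,Mil10}. Stabilizability is characterized by a weak observability inequality \cite{TWX20}, see also \cite{HWW21,AM21}, and Riccati theory supplies a linear feedback. The first two tools were carried over to Banach spaces in \cite{GST20,BGST21} and by Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST21}, whose paper is our starting point. Two difficulties remain. First, the uncertainty principle and the dissipation estimate have to be proved anew in $L_p$, where spectral projections are in general unbounded; in these papers this is done for Fourier multipliers. Second, the resulting controls are open-loop and need not depend linearly on $f_0$. Also in the recent works \cite{MSST26,BR26} a feedback is obtained only for $p=2$. On bounded domains, bounded null-controls for heat equations have been constructed by arguments specific to the equation, see, e.g., \cite{FCZ00,AEWZ14}.

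In Section~\ref{sec:main} we remove both difficulties under the assumption that $\Omega$ has polynomial volume growth and that $S_t$ satisfies mild kernel bounds (Assumption~\ref{ass}). We need no uncertainty principle, no self-adjointness or analyticity, and no information on the control set. Theorem~\ref{thm:stab} states that if \eqref{eq:system} is open-loop stabilizable for one pair $p,r\in(1,\infty]$, then one bounded linear feedback stabilizes it in all $L_p$, $p\in[1,\infty]$. Theorem~\ref{thm:null} states that if \eqref{eq:system} is null-controllable in every time $T$ for one such pair, and if the cost $K(T)$ satisfies
\begin{equation}\label{eq:levinson}
\int_0^1\ln_+\ln_+K(T)\drm T<\infty,
\end{equation}
then for every $T>0$ one linear control law steers to zero in all $L_p$, $p\in[1,\infty]$. Cost bounds of the form $\exp(CT^{-\beta})$ are preserved with the same $\beta$.

Condition \eqref{eq:levinson} is the one in Levinson's theorem on normal families of holomorphic functions, cf.\ \cite{Dom57}. In Section~\ref{sec:sharp} we show that it is the exact threshold. For every non-increasing function $G$ which violates it, we construct a Schr\"odinger operator on $\R$ and an open control set with $L_2$-cost at most $G(T)\e^{C/T^2}$ for which null-controllability fails for every $p>2$ and every $T>0$. For the harmonic oscillator and any $a>0$ we also construct a control set whose minimal null-control time for $r=p\in(1,\infty]$ equals $\frac12\artanh(a(1-1/p))$, and is infinite if $a(1-1/p)\ge1$.

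The proofs of the positive results are prepared in Section~\ref{sec:tools}. There we show that a weak observability inequality can be moved to $L_2$, and then be converted into a linear control acting on all $L_p$, with a merely polynomial loss in the constants. Several ideas in that section come from the theory of Wiener's lemma: commutators with slowly varying functions and a stepwise change of the exponent \cite{Sjo95,ABK08,SS19}, norm-controlled inversion \cite{GK14,SS19}, and the power estimate of Hulanicki and Barnes \cite{Hul72,Bar87}. Weights adapted to a given function are familiar from extrapolation \cite{Rub84}. For translation-invariant systems and for matrices with off-diagonal decay, spatial localization of optimal feedbacks has been studied in \cite{BPD02,MS17}.

Section~\ref{sec:application} contains applications. In particular, for normal operators satisfying our assumption, an uncertainty principle in $L_2$ for a single positive spectral parameter gives a feedback in every $L_p$.

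\section{Kernel bounds and weak observability inequalities}\label{sec:tools}

Let $(\Omega,\rho)$ be a separable metric space with a Borel measure $\mu$ and open balls $D(x,R)$. We write $L_p=L_p(\Omega;\C^n)$, so that systems of equations are included, and $\abs{\cdot}$ for the Euclidean norm and the associated matrix norm. Fix $\sigma\in(0,1]$. For an integral operator $V$ with kernel $v$ let $[V]_\sigma$ be the larger of the numbers
\[
\esssup_x\int\abs{v(x,y)}(1+\rho(x,y))^\sigma\drm\mu(y),\qquad
\esssup_y\int\abs{v(x,y)}(1+\rho(x,y))^\sigma\drm\mu(x),
\]
and let $[V]=\max\{[V]_\sigma,\esssup\abs v\}$. Both quantities are invariant under taking adjoints. We have $[VW]_\sigma\le[V]_\sigma[W]_\sigma$ and $[VW]\le[V][W]_\sigma$. The Schur test and interpolation give $\norm V_{p\to p}\le[V]_\sigma$, and $\norm V_{p\to q}\le[V]$ for $p\le q$.

The following assumption is in force in Sections~\ref{sec:tools} and~\ref{sec:main}.

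\begin{assumption}\label{ass}
The operator $B$ is the multiplication by a measurable matrix function with $\abs B\le1$. The $C_0$-semigroup $(S_t)_{t\geq0}$ on $L_2$ consists, for $t>0$, of integral operators with a jointly measurable kernel $k_t(x,y)$. There are $M,d\ge1$ and $\gamma\ge0$ such that
\[
\mu(D(x,R))\le MR^d,\qquad [S_t]_\sigma\le M,\qquad [S_t]\le Mt^{-\gamma}
\]
for all $x\in\Omega$, $R\ge1$ and $t\in(0,1]$.
\end{assumption}

\begin{remark}\label{rem:ass}
On a Borel subset of $\R^d$ the kernel bounds follow from
\begin{equation}\label{eq:poisson}
\abs{k_t(x,y)}\le Ct^{-d/m}\bigl(1+t^{-1/m}\abs{x-y}\bigr)^{-d-\delta}\qquad(0<t\le1)
\end{equation}
with some $m>0$ and $\delta>\sigma$, and in particular from Gaussian bounds. In general, the semigroup law extends the bounds to every interval $(0,T]$, with a constant $M_T\geq1$ in place of $M$. They are preserved if $A$ is replaced by $A-\nu$ with $\nu\in\R$.

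Both $(S_t)$ and $(S_t^*)$ are $C_0$-semigroups on $L_p$ for $p<\infty$. Indeed, let $g$ be bounded with bounded support. Then $S_tg\to g$ in $L_1$ on each ball as $t\to0$, and the $L_1$-norm of $S_tg$ outside the $R$-neighbourhood of the support is at most $MR^{-\sigma}\norm g_1$. This gives convergence in $L_1$, hence in $L_p$.
\end{remark}

Solutions of \eqref{eq:system} are understood in the mild sense,
\[
f(t)=S_tf_0+\int_0^tS_{t-s}Bu(s)\drm s .
\]
For $p=\infty$, measurability of $u$ and the integral refer to the weak$^*$ topology. Conjugate exponents are denoted by a prime.

\begin{definition}
Let $p,r\in[1,\infty]$. We call \eqref{eq:system} \emph{open-loop stabilizable for $(p,r)$} if there is $\omega<0$ such that every $f_0\in L_p$ admits $u\in L_r((0,\infty);L_p)$ with $\sup_{t\ge0}\e^{-\omega t}\norm{f(t)}_p<\infty$.

The \emph{null-control cost} $K_{p,r}(T)\in[0,\infty]$ is the infimum of all $K$ such that every $f_0\in L_p$ admits $u$ with $\norm u_{L_r((0,T);L_p)}\le K\norm{f_0}_p$ and $f(T)=0$.
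\end{definition}

The function $K_{p,r}$ is non-increasing. By the open mapping theorem, $K_{p,r}(T)$ is finite if and only if every $f_0\in L_p$ can be steered to zero by a control in $L_r((0,T);L_p)$.

\begin{definition}
Let $q\in[1,\infty)$, $\tau>0$ and $K,\alpha\ge0$. We write $\Obs_q(\tau,K,\alpha)$ for the \emph{weak observability inequality}
\[
\forall g\in L_q:\quad\norm{S_\tau^*g}_q\le K\int_0^\tau\norm{B^*S_t^*g}_q\drm t+\alpha\norm g_q .
\]
\end{definition}

If $\alpha\le1$, then $\Obs_q(\tau,K,\alpha)$ implies $\Obs_q(N\tau,K,\alpha^N)$ for all $N\in\N$ by iteration.

We measure all losses by powers of one parameter. Given $\tau_*>0$, we call a pair $(\tau,\Lambda)$ \emph{admissible} if
\[
0<\tau\le\tau_*\qquad\text{and}\qquad\Lambda\ge\max\{4,1/\tau\}.
\]
The letters $c,c_1,c_2,\dots$ denote constants which may depend on $\tau_*$, on the constants in Assumption~\ref{ass} and on the given exponents, but not on $(\tau,\Lambda)$. Any such constant, and any fixed power of $1/\tau$, is bounded by $\Lambda^c$ for a suitable $c$.

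\subsection{Change of the exponent}

\begin{proposition}\label{prop:change}
Let $q\in[1,\infty)$, $\kappa\ge1$ and $\tau_*>0$. Then there exist $N\in\N$ and $\kappa_1\ge1$ such that for all admissible pairs $(\tau,\Lambda)$
\[
\Obs_q(\tau,\Lambda^\kappa,\Lambda^{-1})\quad\Longrightarrow\quad\Obs_2(N\tau,\Lambda^{\kappa_1},\Lambda^{-1}).
\]
\end{proposition}

The proof uses slowly varying weights. For $R\ge1$ let $\cW_R$ be the set of all $w\colon\Omega\to(0,\infty)$ with $w(x)\le(1+\rho(x,y)/R)^\sigma w(y)$ for all $x,y$. Set $\theta_0=\sigma/(d+2)$ and $C_0=2^{d+1}M$.

\begin{lemma}\label{lem:weights}
Let $R\ge1$ and $0<\theta\le\theta_0$, and let $V$ be an integral operator with $[V]<\infty$.
\begin{enumerate}[(a)]
\item If $w\in\cW_R$, $q\in[1,\infty]$ and $wg\in L_q$, then
$\norm{wVg-V(wg)}_q\le R^{-\sigma}[V]_\sigma\norm{wg}_q$.
\item Let $1\le p_1<p_2\le\infty$ with $1/p_1-1/p_2=\theta$, let $\norm g_{p_1}=1$, and put
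\[
h(x)=\int(1+\rho(x,y)/R)^{-d-1}\abs{g(y)}^{p_1}\drm\mu(y).
\]
Then $h^{\pm\theta}\in\cW_R$, $\norm{h^\theta}_{1/\theta}\le C_0R$, and $\norm{h^{-\theta}Vg}_{p_2}\le[V]$.
\item For $p_1,p_2$ as in (b) and all $g\in L_{p_2}$ we have
\[
\norm{Vg}_{p_2}\le[V]\sup\bigl\{\norm{wg}_{p_1}:w\in\cW_R,\ \norm w_{1/\theta}\le C_0R\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sigma\le1$, we have $\abs{w(x)/w(y)-1}\le(\rho(x,y)/R)^\sigma$. Apply the Schur test.

(b) The triangle inequality gives $h(x)\le(1+\rho(x,y)/R)^{d+1}h(y)$, so $h^{\pm\theta}\in\cW_R$. Summation over dyadic annuli gives $\norm h_1\le C_0R^d$, and the second claim follows from $d\theta\le1$. Put $s=p_2(1-\theta)\in[1,\infty]$. Writing $\abs g=\abs g^{p_1\theta}\abs g^{p_1/p_2}$, we obtain from H\"older's inequality
\[
\abs{Vg(x)}\le h(x)^\theta\Bigl(\int\tilde v(x,y)\abs{g(y)}^{p_1/s}\drm\mu(y)\Bigr)^{1-\theta},
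\qquad\tilde v=\abs v^{\frac1{1-\theta}}(1+\rho)^{\frac{(d+1)\theta}{1-\theta}} .
\]
As $\theta\le\theta_0$, we have $\tilde v\le[V]^{\theta/(1-\theta)}\abs v(1+\rho)^\sigma$. Hence $\tilde v$ defines an operator of norm at most $[V]^{1/(1-\theta)}$ on $L_s$. Since $\abs g^{p_1/s}$ has norm $1$ in $L_s$, the last claim follows.

(c) Let $\norm\psi_{p_2'}=1$. Part (b), applied to $V^*$, $\psi$ and the exponents $p_2'<p_1'$, gives a function $h$ with $\abs{\langle Vg,\psi\rangle}\le\norm{h^\theta g}_{p_1}\norm{h^{-\theta}V^*\psi}_{p_1'}\le[V]\norm{h^\theta g}_{p_1}$. Take the supremum over $\psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:change}]
It suffices to prove the implication with $2$ replaced by an exponent $\tilde q\in[1,\infty)$ such that
\[
0<\theta:=\abs{1/q-1/\tilde q}\le\min\{\theta_0/2,1/q\}.
\]
Indeed, finitely many such steps lead from $q$ to $2$, and $(N\tau,\Lambda)$ is admissible with respect to $N\tau_*$.

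Let $w\in\cW_R$ and $g\in L_{\tilde q}$ with $wg\in L_q$. We apply the hypothesis to $wg$. Since $w$ commutes with $B^*$, Lemma~\ref{lem:weights}(a) yields
\[
\norm{wS_\tau^*g}_q\le\Lambda^\kappa\int_0^\tau\norm{wB^*S_t^*g}_q\drm t
+\bigl(\Lambda^{-1}+M_{\tau_*}R^{-\sigma}(1+\tau_*\Lambda^\kappa)\bigr)\norm{wg}_q .
\]
We fix $R=\Lambda^{c_1}$ such that the last coefficient is at most $2\Lambda^{-1}\le\Lambda^{-1/2}$. By iteration, for all $m\in\N$,
\begin{equation}\label{eq:weighted}
\norm{wS_{2m\tau}^*g}_q\le\Lambda^\kappa\int_0^{2m\tau}\norm{wB^*S_t^*g}_q\drm t+\Lambda^{-m}\norm{wg}_q .
\end{equation}
The point is that $R$ does not depend on $m$. We may therefore first choose $c_2$ such that $C_0R\max\{1,[S_\tau]\}\le\Lambda^{c_2}$, and then fix $m\ge c_2+2$ and $N=2m+1$.

Let $\tilde q>q$. By Lemma~\ref{lem:weights}(c) with $V=S_\tau^*$, by \eqref{eq:weighted} and by H\"older's inequality,
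\[
\norm{S_{N\tau}^*g}_{\tilde q}\le\Lambda^{c_2+\kappa}\int_0^{2m\tau}\norm{B^*S_t^*g}_{\tilde q}\drm t+\Lambda^{-2}\norm g_{\tilde q},
\]
which implies the claim.

Let $\tilde q<q$ and $\norm g_{\tilde q}=1$. Take $h$ from Lemma~\ref{lem:weights}(b) with $p_1=\tilde q$, and put $w=h^{-\theta}$. Then $\norm{wS_\tau^*g}_q\le[S_\tau]$. H\"older's inequality and \eqref{eq:weighted}, applied to $S_\tau^*g$, give
\begin{equation}\label{eq:down}
\norm{S_{N\tau}^*g}_{\tilde q}\le C_0R\norm{wS_{N\tau}^*g}_q
\le\Lambda^{c_2+\kappa}\int_\tau^{N\tau}\norm{wB^*S_t^*g}_q\drm t+\Lambda^{-2}.
\end{equation}
Define $q_1$ by $1/q_1=1/\tilde q-2\theta=1/q-\theta\ge0$. H\"older's inequality and Lemma~\ref{lem:weights}(b), now with $2\theta$, show for every $\delta>0$ that
\[
\norm{wB^*S_t^*g}_q\le\norm{B^*S_t^*g}_{\tilde q}^{1/2}\norm{h^{-2\theta}S_t^*g}_{q_1}^{1/2}
\le\delta+\delta^{-1}[S_t]\,\norm{B^*S_t^*g}_{\tilde q}.
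\]
We have $[S_t]\le\Lambda^c$ for $t\in[\tau,N\tau]$. Choose $\delta=\Lambda^{-c_3}$ with $N\tau_*\Lambda^{c_2+\kappa}\delta\le\Lambda^{-2}$ and insert this into \eqref{eq:down}. Since $2\Lambda^{-2}\le\Lambda^{-1}$, the claim follows.
\end{proof}

\subsection{Linear controls acting on all \texorpdfstring{$L_p$}{Lp}-spaces}

For $V\in\cL(L_2)$ and $j\in\{1,2\}$ let $\norm V_{(j)}=\max\{\norm V_{1\to j},\norm{V^*}_{1\to j}\}$, where the norms are computed on $L_1\cap L_2$. Let
\[
\norm V_\cA=\norm V_{(1)}+\sup_\phi\norm{\phi V-V\phi}_{(1)},
\]
where the supremum runs over all bounded $\phi\colon\Omega\to\R$ with $\abs{\phi(x)-\phi(y)}\le\rho(x,y)^\sigma$. We denote by $\cA$ the set of all $V$ with $\norm V_\cA<\infty$.

By duality and the Riesz--Thorin theorem, each $V\in\cA$ acts consistently on all $L_p$, $p\in[1,\infty]$, with norm at most $\norm V_{(1)}$. On $L_\infty$ it acts as the adjoint of $V^*\in\cL(L_1)$. The Leibniz rule for commutators shows that $\cA$ is a normed $*$-algebra and that
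\begin{equation}\label{eq:leibniz}
\norm{V^2}_\cA\le2\norm V_{(1)}\norm V_\cA .
\end{equation}
The norm is lower semicontinuous for the weak operator topology of $\cL(L_2)$. Hence $\cA$ is complete and contains strong integrals of $\cA$-bounded families over bounded intervals, with the usual estimate. Finally, $\norm B_\cA\le1$ and $\norm{S_t}_\cA\le2[S_t]_\sigma$.

\begin{proposition}\label{prop:linear}
Let $\kappa\ge1$ and $\tau_*>0$. Then there exist $N\in\N$ and $\kappa_1\ge1$ with the following property. If $(\tau,\Lambda)$ is admissible and $\Obs_2(\tau,\Lambda^\kappa,\Lambda^{-1})$ holds, then there is $U\colon[0,N\tau)\to\cA$ such that
\[
\sup_t\norm{U(t)}_\cA\le\Lambda^{\kappa_1}\qquad\text{and}\qquad
\Bigl\lVert S_{N\tau}+\int_0^{N\tau}S_{N\tau-t}BU(t)\drm t\Bigr\rVert_\cA\le\Lambda^{-1}.
\]
The functions $U$ and $U^*$ are piecewise strongly continuous on $L_p$ for all $p<\infty$.
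\end{proposition}

We need quantitative forms of Wiener's lemma and of the Hulanicki--Barnes estimate. For matrices, closely related statements can be found in \cite{GK14,SS19}.

\begin{lemma}\label{lem:wiener}
Let $\eta=1+d/(d+2\sigma)\in(1,2)$. There is $c$, depending only on $M,d,\sigma$, such that the following holds for all $L\ge2$.
\begin{enumerate}[(a)]
\item If $V=V^*\ge0$ and $[V]\le L$, then $\norm{(\id+V)^{-1}}_\cA\le L^c$.
\item If $\norm\Psi_{2\to2}\le1$, $\norm\Psi_\cA\le L$ and $\norm\Psi_{(2)}\le L$, then $\norm{\Psi^{2^j}}_\cA\le L^{c\eta^j}$ for all $j\in\N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that, for some $q\in[2,\infty)$ and $X\ge1$,
\begin{equation}\label{eq:lower}
\forall g\in L_q:\quad\norm g_q\le X\norm{(\id+V)g}_q .
\end{equation}
This is true for $q=2$ and $X=1$. Let $R=(2XL)^{1/\sigma}$. Lemma~\ref{lem:weights}(a) and absorption give $\norm{wg}_q\le2X\norm{w(\id+V)g}_q$ whenever $w\in\cW_R$ and $wg\in L_q$. If $0<1/q-1/\tilde q\le\theta_0$, then Lemma~\ref{lem:weights}(c) and H\"older's inequality imply
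\[
\forall g\in L_{\tilde q}:\quad\norm{Vg}_{\tilde q}\le2C_0RXL\norm{(\id+V)g}_{\tilde q}.
\]
Hence \eqref{eq:lower} holds for $\tilde q$ with the constant $1+2C_0RXL$. After a number of steps depending only on $\theta_0$ we arrive at \eqref{eq:lower} with $q=\infty$ and $X=L^c$.

Let $Q=(\id+V)^{-1}$. For $g\in L_2\cap L_\infty$ we have $Qg=g-VQg\in L_\infty$, and so $\norm{Qg}_\infty\le L^c\norm g_\infty$. Since $Q$ is self-adjoint, $\norm Q_{(1)}\le L^c$. It remains to use $\phi Q-Q\phi=-Q(\phi V-V\phi)Q$.

(b) We first show that for all $V\in\cA$ and $R\ge1$
\begin{equation}\label{eq:hulanicki}
\norm V_{(1)}\le M^{1/2}(2R)^{d/2}\norm V_{(2)}+R^{-\sigma}\norm V_\cA .
\end{equation}
Since $\Omega$ has a countable Borel partition into subsets of unit balls, it suffices to estimate $\norm{Vg}_1$, and likewise $\norm{V^*g}_1$, for $g\in L_1\cap L_2$ vanishing outside some $D(z,1)$. On $D(z,2R)$ we use the Cauchy--Schwarz inequality. Outside this ball the function $\phi=\min\{R,(\rho(\cdot,z)-1)_+\}^\sigma$ equals $R^\sigma$. As $\phi g=0$, we have $Vg=R^{-\sigma}(\phi V-V\phi)g$ there. This proves \eqref{eq:hulanicki}.

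Let $a_j=\max\{1,\norm{\Psi^{2^j}}_\cA\}$. Since $\Psi$ is a contraction on $L_2$, we have $\norm{\Psi^{2^j}}_{(2)}\le L$. Thus \eqref{eq:leibniz} and \eqref{eq:hulanicki} with $R=a_j^{2/(d+2\sigma)}$ give $a_{j+1}\le L^{c_1}a_j^\eta$. Together with $a_0\le L$ this yields the claim with $c=1+c_1/(\eta-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix $m\in\N$ with $4^{m-2}\ge M_{\tau_*}$, and put $T=(m+1)\tau$. Applying $\Obs_2(m\tau,\Lambda^\kappa,\Lambda^{-m})$ to $S_\tau^*g$, we obtain
\[
\norm{S_T^*g}_2\le\Lambda^\kappa\int_\tau^T\norm{B^*S_t^*g}_2\drm t+\Lambda^{-2}\norm g_2 .
\]
With $\lambda=2T\Lambda^{2\kappa+2}$ and $V=\lambda\int_\tau^TS_tBB^*S_t^*\drm t$ it follows that
\begin{equation}\label{eq:gramian}
\norm{S_T^*g}_2^2\le\Lambda^{-2}\langle(\id+V)g,g\rangle .
\end{equation}
Since the integral defining $V$ starts at $\tau$, we have $[V]\le\Lambda^c$. By Lemma~\ref{lem:wiener}(a), $Q=(\id+V)^{-1}$ satisfies $\norm Q_\cA\le\Lambda^c$. We use the penalized minimal norm control
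\[
U_0(t)=-\lambda\1_{[0,T-\tau)}(t)\,B^*S_{T-t}^*QS_T\qquad(0\le t<T).
\]
The associated final state operator is
\[
\Phi:=S_T+\int_0^TS_{T-t}BU_0(t)\drm t=S_T-VQS_T=QS_T .
\]
By \eqref{eq:gramian} we have $\norm{\Phi^*g}_2^2\le\Lambda^{-2}\langle g,Qg\rangle\le\Lambda^{-2}\norm g_2^2$. Moreover, $\norm{U_0(t)}_\cA$, $\norm\Phi_\cA$ and $\norm\Phi_{(2)}\le\norm Q_{(1)}[S_T]$ are all bounded by $\Lambda^c$. Lemma~\ref{lem:wiener}(b) for $\Psi=\Lambda\Phi$ shows that
\[
\norm{\Phi^{2^j}}_\cA\le\Lambda^{c\eta^j-2^j}.
\]
As $\eta<2$, we can fix $j$, independently of $(\tau,\Lambda)$, such that the exponent is at most $-1$. The assertion holds with $N=2^j(m+1)$ and $U(t)=U_0(t-iT)\Phi^i$ for $t\in[iT,(i+1)T)$, $0\le i<2^j$.
\end{proof}

\section{Independence of the exponent}\label{sec:main}

In both proofs below, an $L_s$-norm in time is first replaced by an $L_1$-norm. For a bounded measurable function $\psi$ on a bounded interval, $s\in[1,\infty)$ and $\delta>0$ we have
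\begin{equation}\label{eq:time}
\norm\psi_s\le\norm\psi_1^{1/s}\norm\psi_\infty^{1-1/s}\le\delta^{1-s}\norm\psi_1+\delta\norm\psi_\infty .
\end{equation}

\subsection{Stabilizability}

For $F\in\cA$ let $(S_t^F)_{t\ge0}$ be the closed-loop semigroup generated by $-A+BF$. On $L_\infty$ it is understood as the adjoint of the semigroup generated by $-A^*+F^*B^*$ on $L_1$.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass} hold. Then the following are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:system} is open-loop stabilizable for some $(p,r)\in(1,\infty]^2$.
\item $\Obs_q(\tau,K,\alpha)$ holds for some $q\in[1,\infty)$, $\tau>0$, $K\ge0$ and $\alpha<1$.
\item There exist $F\in\cA$, $C\ge1$ and $\omega<0$ such that
\[
\forall p\in[1,\infty]\ \forall t\ge0:\quad\norm{S_t^F}_{p\to p}\le C\e^{\omega t}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (c), the system is cost-uniformly open-loop stabilizable in the sense of \cite{EGST21} for all $p$ and $r$. Applying the theorem to $A-\nu$, we see that the supremum of the decay rates attainable by bounded linear feedback on $L_p$ is the same for all $p\in(1,\infty)$.

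Even for a fixed space, the passage from open-loop to closed-loop stabilizability fails for general Banach space systems. For instance, take $A=0$ and a surjection $B$ without bounded right inverse. This system is null-controllable, but $BF$ is never invertible.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For (c)$\Rightarrow$(a) take $u(t)=FS_t^Ff_0$.

(a)$\Rightarrow$(b). For $m\in\N$ let $Y_m$ be the set of all $f_0\in L_p$ which admit a control of norm at most $m$ with $\norm{f(t)}_p\le m\e^{\omega t}$ for all $t$. These sets are absolutely convex and cover $L_p$. By Baire's theorem, the closure of some $Y_m$ contains a ball of radius $\epsilon>0$ around $0$. Let $q=p'$. Pairing the solution formula with $g\in L_q$ and taking the supremum over $f_0\in Y_m$, we find
\[
\epsilon\norm{S_\tau^*g}_q\le m\norm{B^*S_\cdot^*g}_{L_{r'}((0,\tau);L_q)}+m\e^{\omega\tau}\norm g_q\qquad(\tau>0).
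\]
Now choose $\tau$ large and then apply \eqref{eq:time} with $s=r'$ and small $\delta$.

(b)$\Rightarrow$(c). (i) By iteration we may assume $\tau\ge1$ and $\alpha\le1/4$. We apply Propositions~\ref{prop:change} and~\ref{prop:linear} with $\Lambda=4$ and repeat the resulting control periodically. This shows that for every $f_0\in L_2$ the functional $\int_0^\infty(\norm{f(t)}_2^2+\norm{u(t)}_2^2)\drm t$ is finite for some $u$. By Riccati theory, see \cite[Part~IV, Chapter~4]{Zab08}, its minimum equals $\langle Pf_0,f_0\rangle$ with a non-negative $P\in\cL(L_2)$, and $-A-BB^*P$ generates an exponentially stable semigroup on $L_2$.

(ii) We show that $P$ belongs to the closure of $\cA$ in $\cL(L_2)$. Let $\langle P_Tf_0,f_0\rangle$ be the minimum of the same functional over $(0,T)$. Then $P_T\le P$, so the optimal trajectory on $(0,T)$ satisfies $\norm{f(s)}_2^2\le\norm P\,\norm{f_0}_2^2/T$ for some $s\in[0,T]$. Switching at time $s$ to the optimal control for the infinite horizon, we obtain
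\[
0\le P-P_T\le\norm P^2T^{-1}\id .
\]
Define $\Gamma\colon L_2\to L_2((0,T);L_2)$ by $(\Gamma f_0)(t)=S_tf_0$, and $J$ on $L_2((0,T);L_2)$ by $(Ju)(t)=\int_0^tS_{t-s}Bu(s)\drm s$. Minimizing $\norm{\Gamma f_0+Ju}^2+\norm u^2$ gives $P_T=\Gamma^*(\id+JJ^*)^{-1}\Gamma$. By the Weierstrass theorem, $P_T$ is a norm limit of linear combinations of the operators $\Gamma^*(JJ^*)^j\Gamma$, $j\in\N_0$. Each of these is an iterated strong integral, over bounded intervals, of products of the operators $S_t,S_t^*,B,B^*$, and therefore lies in $\cA$.

Exponential stability persists under small bounded perturbations of the generator. Hence there is $F\in\cA$, close to $-B^*P$ in $\cL(L_2)$, such that $(S_t^F)$ is exponentially stable on $L_2$.

(iii) Fix $T$ with $\norm{S_T^F}_{2\to2}\le1/2$. On every $L_p$, the operator $S_t^F$ is given by the Dyson--Phillips series. Its $j$-th term is the integral of
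\[
S_{t_0}BFS_{t_1}\cdots BFS_{t_j},\qquad t_0+\dots+t_j=t,
\]
over a simplex of volume $t^j/j!$. Thus $\sup_{t\le T}\norm{S_t^F}_\cA<\infty$. Since one of the $t_i$ is at least $t/(j+1)$, we also have
\[
\norm{S_T^F}_{(2)}\le\sum_{j=0}^\infty M_T\Bigl(\frac{j+1}T\Bigr)^\gamma\frac{(M_T\norm F_\cA T)^j}{j!}<\infty .
\]
Lemma~\ref{lem:wiener}(b) for $\Psi=2S_T^F$ gives $\norm{S_{2^jT}^F}_\cA\le2^{-2^j}L^{c\eta^j}$ with some $L\geq2$. This is less than $1$ for large $j$. Hence $\norm{S_t^F}_\cA$ decays exponentially, which proves (c).
\end{proof}

\subsection{Null-controllability}

\begin{theorem}\label{thm:null}
Let Assumption~\ref{ass} hold and let $p_0,r_0\in(1,\infty]$. Let $G\colon(0,1]\to[4,\infty)$ be non-increasing with
\[
G(t)\ge\max\{1/t,K_{p_0,r_0}(t)\}\quad(0<t\le1)\qquad\text{and}\qquad\int_0^1\ln\ln G(t)\drm t<\infty .
\]
Then $K_{p,\infty}(T)<\infty$ for all $p\in[1,\infty]$ and all $T>0$.

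More precisely, there is $c\ge1$, depending only on $M,d,\sigma,\gamma,p_0,r_0$, with the following property. If $\tau\in(0,1]$ and
\begin{equation}\label{eq:T}
T\ge c\int_0^\tau\Bigl(1+\ln\frac{\ln G(t)}{\ln G(\tau)}\Bigr)\drm t,
\end{equation}
then there is $U\colon[0,T)\to\cA$ with $\sup_t\norm{U(t)}_\cA\le G(\tau)^c$ such that, for all $p\in[1,\infty]$ and $f_0\in L_p$, the control $u(t)=U(t)f_0$ yields $f(T)=0$.
\end{theorem}

\begin{remark}\label{rem:beta}
The right-hand side of \eqref{eq:T} tends to $0$ as $\tau\to0$, because $\ln G(\tau)\ge1$. So the first assertion follows from the second. A function $G$ as in the theorem exists if and only if $K_{p_0,r_0}$ satisfies \eqref{eq:levinson}.

For $G(t)=\exp(Ct^{-\beta})$ with $\beta>0$ and $C$ large, the integral in \eqref{eq:T} equals $(1+\beta)\tau$. Thus $K_{p_0,r_0}(T)\le\exp(CT^{-\beta})$ on $(0,1]$ implies $K_{p,\infty}(T)\le\exp(C'T^{-\beta})$ on $(0,1]$, with $C'$ independent of $p$.
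\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $q=p_0'$ and $t\in(0,1]$. Pairing the solution formula with $g\in L_q$ gives
\[
\norm{S_t^*g}_q\le G(t)\norm{B^*S_\cdot^*g}_{L_{r_0'}((0,t);L_q)}.
\]
Let $\Lambda\ge G(t)$. Then $(t,\Lambda)$ is admissible for $\tau_*=1$, and \eqref{eq:time} with $\delta=1/(M\Lambda^2)$ yields $\Obs_q(t,\Lambda^{c_1},\Lambda^{-1})$. By Propositions~\ref{prop:change} and~\ref{prop:linear} there are $N\in\N$ and $\kappa\ge1$, independent of $(t,\Lambda)$, and a linear control law on $[0,Nt)$ with $\cA$-norm at most $\Lambda^\kappa$ whose final state operator has $\cA$-norm at most $\Lambda^{-1}$.

We concatenate such laws as in the Lebeau--Robbiano strategy; the choice of the intervals resembles Domar's argument \cite{Dom57}. Put $a=1+1/\kappa$ and, for $j\in\N_0$,
\[
\Lambda_j=G(\tau)^{a^j},\qquad t_j=\bigl\lvert\{t\in(0,\tau):G(t)>\Lambda_j\}\bigr\rvert>0,\qquad\tau_j=\min\{2t_j,\tau\}.
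\]
Since $G$ is non-increasing, $G(\tau_j)\le\Lambda_j$. Let $T_j=N\sum_{i<j}\tau_i$ and $T_\infty=\lim_jT_j$. Then
\[
T_\infty\le2N\int_0^\tau\#\{j\in\N_0:\Lambda_j<G(t)\}\drm t
\le2N\int_0^\tau\Bigl(1+\frac1{\ln a}\ln\frac{\ln G(t)}{\ln G(\tau)}\Bigr)\drm t\le T,
\]
provided $c$ in \eqref{eq:T} is large enough.

On $[T_j,T_{j+1})$ we apply the law belonging to $(\tau_j,\Lambda_j)$ to the state $f(T_j)$, and after $T_\infty$ we use no control. This defines $U$. Since $\sum_{i<j}a^i=\kappa(a^j-1)$, the operator $f_0\mapsto f(T_j)$ has $\cA$-norm at most
\[
\prod_{i<j}\Lambda_i^{-1}=G(\tau)^\kappa\Lambda_j^{-\kappa}.
\]
Hence $\norm{U(t)}_\cA\le G(\tau)^\kappa$ for all $t$, and $\norm{f(T_j)}_p\to0$. Letting $j\to\infty$ in
\[
f(T_\infty)=S_{T_\infty-T_j}f(T_j)+\int_{T_j}^{T_\infty}S_{T_\infty-t}Bu(t)\drm t
\]
we obtain $f(T_\infty)=0$, and so $f(T)=0$.
\end{proof}

\begin{remark}
The exponent $p=1$ is allowed in the conclusions of both theorems, but cannot be allowed in their hypotheses. Let $A=-\Delta$ on $\R^d$ and $B=\1_E$, where $E$ is open, dense and of finite measure. For $g\in L_\infty$ and $t>0$ the function $S_tg$ is continuous, so $\norm{S_Tg}_\infty\le T^{-1}\int_0^T\norm{\1_ES_tg}_\infty\drm t$. By \cite[Theorem~2.8]{EGST21}, the $L_1$-norm of the state can be halved in any time $T$ at cost $1/T$, with $r=\infty$. Using intervals of lengths $2^{-j}T$, $j\geq1$, we get $K_{1,\infty}(T)\le2/T$. On the other hand, translating $g$ to infinity in $\Obs_2(\tau,K,\alpha)$ shows that $\alpha\ge\norm{S_\tau}_{2\to2}=1$.

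Theorem~\ref{thm:stab} also fails for exponential volume growth. With $B=0$, the heat semigroup on hyperbolic space is exponentially stable on $L_2$, but not on $L_1$ or $L_\infty$.
\end{remark}

\section{Sharpness of Levinson's condition}\label{sec:sharp}

In this section functions are scalar, $\Omega=\R$, $B=\1_E$, and $A=-\partial_x^2+V$ with a locally bounded potential $V\ge0$. The operator $A$ is self-adjoint on its maximal domain in $L_2$. Its heat kernel is non-negative and dominated by the Gauss kernel, so Assumption~\ref{ass} holds.

\begin{theorem}\label{thm:sharp}
Let $G\colon(0,1]\to[4,\infty)$ be non-increasing with $\int_0^1\ln\ln G(t)\drm t=\infty$. Then there exist a locally bounded $V\ge0$, an open set $E\subset\R$, $C>0$ and $f_0\in L_1\cap L_\infty$ such that
\begin{enumerate}[(a)]
\item $K_{2,2}(T)\le G(T)\e^{C/T^2}$ for all $T\in(0,1]$;
\item for all $p\in(2,\infty]$ and $T>0$, no control $u\in L_1((0,T);L_p)$ steers $f_0$ to zero in time $T$.
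\end{enumerate}
\end{theorem}

The factor $\e^{C/T^2}$ satisfies \eqref{eq:levinson}, so it does not affect the threshold. The next result shows that a positive minimal time can depend on $p$.

\begin{theorem}\label{thm:harmonic}
Let $V(x)=x^2$ and $a>0$. Then there exists an open set $E\subset\R$ such that for all $p\in(1,\infty]$
\[
\inf\{T>0:K_{p,p}(T)<\infty\}=
\begin{cases}
\frac12\artanh\bigl(a(1-1/p)\bigr)&\text{if }a(1-1/p)<1,\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Both examples use control sets of decaying density; for positive results on such sets in $L_2$ see \cite{DSV22}. The mechanism is that a finely distributed set of density $\vartheta$ observes in $L_q$ with strength $\vartheta^{1/q}$.

\begin{lemma}\label{lem:density}
Let $V\ge0$ be locally bounded and $\vartheta\colon\R\to(0,1]$ continuous. Then there is an open set $E\subset\R$ such that
\begin{equation}\label{eq:small}
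\abs{E\cap[j,j+1]}\le\max_{[j,j+1]}\vartheta\qquad(j\in\Z),
\end{equation}
and such that for all $q\in[1,\infty)$, $g\in L_q$ and $0<T_1<T_2$
\begin{equation}\label{eq:density}
\int_{T_1}^{T_2}\int_\R\vartheta\abs{S_tg}^q\drm x\drm t\le24\,\e^{q^2/T_1}\int_0^{T_2}\int_E\abs{S_tg}^q\drm x\drm t .
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $\epsilon\in(0,1/4]$ and $O=(0,\epsilon)\cup(1-\epsilon,1)$. Let $v$ solve $v_t=v_{xx}-Wv$ on $(0,\infty)\times(0,1)$, where $0\le W\le1$; no boundary conditions are imposed. There is $C_\epsilon\ge1$, depending only on $\epsilon$, such that
\begin{equation}\label{eq:local}
\sup_{\epsilon/2\le x\le1-\epsilon/2}\abs{v(t,x)}\le\e^{C_\epsilon/s}\int_{t-s}^t\int_O\abs v\qquad(0<s\le\min\{t,1\}).
\end{equation}
This follows from two classical facts. The first is the interior estimate \cite{Lie96}: $\abs v+\delta\abs{v_x}$ at $(t,x)$ is bounded by $C\delta^{-3}$ times the $L_1$-norm of $v$ on the cylinder $(t-\delta^2,t)\times(x-\delta,x+\delta)$, if this cylinder lies in the domain. The second is the observability estimate \cite{FI96,FCZ00}: for a non-empty open interval $I\subset(0,1)$, solutions $z$ with Dirichlet conditions satisfy $\norm{z(s)}_2\le\e^{C_I/s}\norm z_{L_2((0,s)\times I)}$ for $s\le1$.

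Indeed, we may assume $t=s$. Take a smooth cut-off $\zeta$ supported in $[\epsilon/8,1-\epsilon/8]$ and equal to $1$ on $[\epsilon/4,1-\epsilon/4]$. Then $\zeta v$ solves the Dirichlet problem with source $-2\zeta'v_x-\zeta''v$. For times in $[s/4,s]$, the interior estimate bounds this source, as well as $\zeta v$ on $I=(\epsilon/8,\epsilon/4)$, by $Cs^{-2}\int_0^s\int_O\abs v$. The observability estimate and Duhamel's formula then bound $\norm{\zeta v}_2$, for times in $[s/2,s]$, by $\e^{C/s}\int_0^s\int_O\abs v$. One more interior estimate gives \eqref{eq:local}.

(ii) Let $y=\abs v^q$ and $0<t_1<t_2$. We claim that
\begin{equation}\label{eq:cell}
\epsilon\int_{t_1}^{t_2}\int_0^1y\le3\exp\bigl(2q^2C_\epsilon^2/t_1\bigr)\int_0^{t_2}\int_Oy .
\end{equation}
With $s=\min\{t_1,1\}$, \eqref{eq:local} and Jensen's inequality give
$\int_{t_1}^{t_2}\int_0^1y\le(1+\e^{qC_\epsilon/s})\int_0^{t_2}\int_Oy$.
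If $t_1\le1+qC_\epsilon$, then $1/s\le2qC_\epsilon/t_1$, and \eqref{eq:cell} follows.

Let $t_1>1+qC_\epsilon$. For $\xi\in(\epsilon/2,\epsilon)$ put
\[
Y(t)=\int_\xi^{1-\xi}(x-\xi)(1-\xi-x)\,y(t,x)\drm x,\qquad b(t)=y(t,\xi)+y(t,1-\xi).
\]
By convexity and $W\ge0$, the function $(\abs v^2+\delta)^{q/2}$ is a subsolution of the heat equation for $\delta>0$. Integrating by parts and letting $\delta\to0$, we obtain $Y'+2\int_\xi^{1-\xi}y\drm x\le b$ in the sense of distributions. In particular $Y'+Y\le b$. Therefore
\[
\int_{t_1}^{t_2}\int_\xi^{1-\xi}y\le Y(t_1)+\int_{t_1}^{t_2}b\le\e^{1-t_1}Y(1)+\int_1^{t_2}b\le\int_0^1\int_Oy+\int_1^{t_2}b,
\]
where the last step uses \eqref{eq:local} with $t=s=1$. Averaging over $\xi$ gives $\int_{t_1}^{t_2}\int_\epsilon^{1-\epsilon}y\le(2/\epsilon)\int_0^{t_2}\int_Oy$, which implies \eqref{eq:cell}.

(iii) Divide each $[j,j+1]$ into finitely many compact intervals $I$ with $\max_I\vartheta\le2\min_I\vartheta$, and put $\epsilon=\min_I\vartheta/4$. Divide $I$ further into cells of equal length $\ell$ with $\ell^2\max\{2C_\epsilon^2,\norm V_{L_\infty(I)}\}\le1$. Let $E$ consist of the two open end pieces of length $\epsilon\ell$ of every cell. Then \eqref{eq:small} holds. For a cell with left endpoint $x_0$ we apply \eqref{eq:cell} to $v(t,x)=(S_{\ell^2t}g)(x_0+\ell x)$ and $t_i=T_i/\ell^2$. Since $\vartheta\le8\epsilon$ on the cell, summation yields \eqref{eq:density}.
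\end{proof}

By the Hahn--Banach theorem, for $q=p'\in[1,\infty)$ an inequality $\norm{S_Tg}_q\le K\norm{S_\cdot g}_{L_q((0,T)\times E)}$ on $L_q$ implies $K_{p,p}(T)\le K$. We use this in both of the following proofs. The potential in the first one is chosen such that the semigroup just fails to be intrinsically ultracontractive, a borderline which goes back to Davies and Simon \cite{DS84}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) \emph{An auxiliary function.} For $T\in(0,1]$ and $x\ge0$ define
\[
X(T)=\max\bigl\{(\ln G(\min\{2T,1\}))^{1/7},\,T^{-1/3}\bigr\},\qquad
\frac1{m(x)}=\bigl\lvert\{T\in(0,1]:X(T)\ge x\}\bigr\rvert .
\]
Then $m$ is non-decreasing, $1\le m(x)\le\max\{1,x\}^3$, and $m(x)\ge1/T$ for $x>X(T)$. Moreover,
\[
\int_1^\infty\frac{\mathrm dx}{x\,m(x)}=\int_0^1\ln X(T)\drm T=\infty .
\]
Let $L(x)=1+\int_1^{\max\{1,x\}}(y\,m(y))^{-1}\drm y$ and $\tilde m=Lm$. Then $L(x)\to\infty$, $\tilde m(x)\le\max\{1,x\}^4$, and $\int_1^\infty(x\tilde m(x))^{-1}\drm x=\int_1^\infty L'/L=\infty$. We regularize $\tilde m$ by setting
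\[
n(x)=8\int_1^\infty\tilde m(xy)\,y^{-9}\drm y .
\]
This function is non-decreasing, locally Lipschitz on $(0,\infty)$, and satisfies
\begin{equation}\label{eq:n}
Lm\le n\le2\max\{1,x\}^4,\qquad0\le xn'=8(n-\tilde m)\le8n,\qquad\int_1^\infty\frac{\mathrm dx}{x\,n(x)}=\infty .
\end{equation}
For the last property, split the integral defining $n$ at $y=x\geq1$ to get $n(x)\le\tilde m(x^2)+2\le3\tilde m(x^2)$. We extend $m$ and $n$ to even functions on $\R$.

(ii) \emph{The potential and the control set.} Put
\[
\varphi(x)=\int_0^xy\,n(y)\drm y,\qquad\chi(x)=\int_0^xy\,(n(y)-m(y))\drm y,\qquad V=(\varphi')^2-\varphi''+\lambda_0,
\]
where $\lambda_0=9n(3)$. Since $n\le\varphi''\le9n$, the potential $V$ is locally bounded and non-negative. We have $A\e^{-\varphi}=\lambda_0\e^{-\varphi}$ and $\varphi(x)\geq x^2/2$. By \eqref{eq:n}, $n(x)/x^8$ is non-increasing for $x>0$. Hence $\varphi(x)\ge x^2n(x)/10$, that is, $\varphi'/\varphi\le10/x$. Together with $m/n\to0$ this gives
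\begin{equation}\label{eq:ratios}
\varphi(x+2)/\varphi(x)\to1\qquad\text{and}\qquad\chi(x)/\varphi(x)\to1\qquad(x\to\infty).
\end{equation}
Let $E$ be the set from Lemma~\ref{lem:density} for $\vartheta=\e^{-2\chi}$.

(iii) \emph{Proof of (a).} Let $T\in(0,1]$, $g\in L_2$, $j\in\N$ and $\xi_t=(1-t/T)\min\{\chi,j\}$ for $t\in[0,T]$. Integration by parts gives the Agmon-type estimate
\[
\frac12\frac{\mathrm d}{\mathrm dt}\norm{\e^{-\xi_t}S_tg}_2^2\le\int_\R\bigl(\chi/T+(\chi')^2-V\bigr)\abs{\e^{-\xi_t}S_tg}^2\drm x .
\]
We have $\chi\le x^2n/2$ and $(\varphi')^2-(\chi')^2=x^2m(2n-m)\ge x^2mn$. Thus
\[
\chi+T\bigl((\chi')^2-V\bigr)\le n\,\bigl(x^2/2-Tmx^2+9\bigr).
\]
The right-hand side is negative for $\abs x>5X(T)$. Elsewhere it is at most $C_1X(T)^6$ with an absolute constant $C_1$. Gronwall's lemma and $j\to\infty$ yield
\[
\norm{S_Tg}_2\le\exp\bigl(C_1X(T)^6\bigr)\norm{\e^{-\chi}g}_2 .
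\]
We use this with $T/2$ and $S_tg$, $t\in(T/4,T/2)$, in place of $T$ and $g$. Contractivity of the semigroup and \eqref{eq:density} give
\[
\frac T4\norm{S_Tg}_2^2\le24\exp\bigl(2C_1X(T/2)^6+16/T\bigr)\int_0^T\norm{\1_ES_tg}_2^2\drm t .
\]
Since $C_1X(T/2)^6\le\ln G(T)+C_1^7+4C_1T^{-2}$, this proves (a).

(iv) \emph{Proof of (b).} The function $(t,y)\mapsto k_t(x,y)$ is a non-negative subsolution of the heat equation, and $\int k_t(x,y)\e^{-\varphi(y)}\drm y\le\e^{-\varphi(x)}$. The mean value inequality for subsolutions \cite{Lie96} gives, for $t\ge1$,
\[
k_t(x,y)\le C\int_{t-1}^t\int_{y-1}^{y+1}k_s(x,z)\drm z\drm s\le C\e^{-\varphi(x)}\e^{\varphi(\abs y+1)} .
\]
Let $p>2$ and $q=p'<2$. By \eqref{eq:small} and \eqref{eq:ratios},
\[
\int_E\e^{q\varphi(\abs y+1)}\drm y\le2\sum_{j=0}^\infty\e^{q\varphi(j+2)-2\chi(j)}<\infty .
\]
Consequently, if $u\in L_1((0,T);L_p)$ steers $f_0$ to zero in time $T$, then H\"older's inequality yields a constant $C_2$ with
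\begin{equation}\label{eq:reach}
\abs{S_{T+1}f_0}=\Bigl\lvert\int_0^TS_{T+1-t}\1_Eu(t)\drm t\Bigr\rvert\le C_2\e^{-\varphi}.
\end{equation}
Now let
\[
\psi(x)=\int_0^x\frac{y\drm y}{(1+y^2)\,n(y)}\qquad\text{and}\qquad f_0=\psi\e^{-\varphi}\in L_1\cap L_\infty .
\]
By \eqref{eq:n} we have $\abs{\psi''}\le9$, $0\le\varphi'\psi'\le1$, and $\psi(x)\to\infty$ as $x\to\infty$. Hence $f_0$ belongs to the domain of $A$, and $\abs{(A-\lambda_0)f_0}=\abs{\psi''-2\varphi'\psi'}\e^{-\varphi}\le11\e^{-\varphi}$. By positivity of the semigroup,
\[
\e^{\lambda_0t}S_tf_0=f_0-\int_0^t\e^{\lambda_0s}S_s(A-\lambda_0)f_0\drm s\ge(\psi-11t)\,\e^{-\varphi}.
\]
As $\psi(x)\to\infty$, this contradicts \eqref{eq:reach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Let $E$ be the set from Lemma~\ref{lem:density} for $\vartheta(x)=\e^{-ax^2/2}$. Put $q=p'$ and $b=a/q$. Mehler's formula reads
\[
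k_t(x,y)=(2\pi\sinh2t)^{-1/2}\exp\Bigl(-\frac{x^2+y^2}2\coth2t+\frac{xy}{\sinh2t}\Bigr).
\]
The exponent of $k_t(x,y)\e^{by^2/2}$ is negative definite if and only if $\tanh2t>b$. Let $b<1$ and $T>t>\frac12\artanh b$. Contractivity and the Schur test give
\[
\norm{S_Tg}_q\le\norm{S_tS_sg}_q\le C\norm{\vartheta^{1/q}S_sg}_q\qquad(0<s<T-t).
\]
We integrate the $q$-th power over $s\in((T-t)/2,T-t)$ and use \eqref{eq:density}. This shows $K_{p,p}(T)<\infty$.

For the converse let $b>0$ be arbitrary, and let $g_z(x)=\exp(z^2/4-(x-z)^2/2)$ for $z\ge0$. From $Ag_z=g_z+2z\partial_zg_z$ we obtain $S_tg_z=\e^{-t}g_{z\e^{-2t}}$. Thus $\norm{S_Tg_z}_q$ is a positive constant times $\exp(z^2\e^{-4T}/4)$. With $\beta=(1-b)/(1+b)$, \eqref{eq:small} implies
\[
\int_Eg_z^q\drm x\le C\sum_{j\in\Z}\exp\Bigl(q\Bigl(\frac{z^2}4-\frac{bj^2}2-\frac{(j-z)^2}2\Bigr)+C(\abs j+z)\Bigr)\le C'\exp\Bigl(\frac{q\beta z^2}4+C'z\Bigr).
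\]
Hence $\sup_{t>0}\norm{\1_ES_tg_z}_q\le C\exp(\beta_+z^2/4+Cz)$, where $\beta_+=\max\{\beta,0\}$. If $K_{p,p}(T)<\infty$, then by duality $\norm{S_Tg_z}_q$ is bounded by a constant multiple of this supremum. Letting $z\to\infty$ gives $\e^{-4T}\le\beta_+$. This means $b<1$ and $T\ge\frac12\artanh b$.
\end{proof}

\section{Application: Variable Coefficients and Fractional Powers}\label{sec:application}

We first return to the criterion of \cite{EGST21} involving a single spectral parameter. It now suffices to check it in $L_2$, and the conclusion is a feedback. The projections below need not be bounded on any $L_p$ with $p\ne2$.

\begin{corollary}\label{cor:single}
Let Assumption~\ref{ass} hold and let $A$ be normal on $L_2$. Let $P_\lambda$ be the spectral projection of $A$ for $\{z\in\C:\re z\le\lambda\}$, and consider the uncertainty principle
\begin{equation}\label{eq:up}
\forall g\in\ran P_\lambda:\quad\norm g_2\le C_\lambda\norm{B^*g}_2 .
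\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:up} holds for one $\lambda>0$, then for every $\nu<\lambda$ there are $F\in\cA$ and $C\ge1$ with $\norm{S_t^F}_{p\to p}\le C\e^{-\nu t}$ for all $p\in[1,\infty]$ and $t\ge0$.
\item If \eqref{eq:up} holds for all $\lambda\ge1$ with $C_\lambda=\exp(C\lambda^\theta)$ and some $\theta\in(0,1)$, then there is $C'>0$ with $K_{p,\infty}(T)\le\exp(C'T^{-\theta/(1-\theta)})$ for all $p\in[1,\infty]$ and $T\in(0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Replacing $A$ by $A-\nu$ and $\lambda$ by $\lambda-\nu$, we may assume $\nu=0$. The spectral theorem gives $\norm{(\id-P_\lambda)S_t^*}_{2\to2}\le\e^{-\lambda t}$. As in \cite[Proposition~3.1]{EGST21} we obtain, for $\tau>1$ and $t\in[\tau-1,\tau]$,
\[
\norm{S_\tau^*g}_2\le M\norm{S_t^*g}_2\le MC_\lambda\norm{B^*S_t^*g}_2+M(C_\lambda+1)\e^{-\lambda(\tau-1)}\norm g_2 .
\]
Integrate over $t$, choose $\tau$ large, and apply Theorem~\ref{thm:stab}.

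(b) The uncertainty principle and the dissipation estimate above imply the bound $K_{2,2}(T)\le\exp(C_1T^{-\theta/(1-\theta)})$ for $T\le1$, see \cite{Mil10} or \cite[Theorem~2.1]{GST20}. Apply Remark~\ref{rem:beta}.
\end{proof}

A measurable set $E\subset\R^d$ is called \emph{thick} if $\inf_{x\in\R^d}\abs{E\cap D(x,R)}>0$ for some $R>0$.

\begin{corollary}\label{cor:thick}
Let $E\subset\R^d$ be thick, $B=\1_E$ and $\nu_0\in\R$. Let $A$ be one of the following operators of order $m>0$.
\begin{enumerate}[(i)]
\item $A=H^s-\nu_0$ with $s\in(0,1]$ and $m=2s$. Here $H=-\operatorname{div}(\mathsf a\nabla)+V$, where $\mathsf a$ is real, symmetric, bounded, uniformly elliptic and Lipschitz, and $0\le V\in L_\infty$.
\item $A$ is the Fourier multiplier with a symbol $a\in C^\infty(\R^d;\C)$ such that $\re a(\xi)\ge c_0\abs\xi^m-\nu_0$ for some $c_0>0$, and $\abs{\partial^\alpha a(\xi)}\le C_\alpha(1+\abs\xi)^{m-\abs\alpha}$ for all multi-indices $\alpha$.
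\end{enumerate}
Then for every $\nu>0$ there are $F\in\cA$ and $C\ge1$ with $\norm{S_t^F}_{p\to p}\le C\e^{-\nu t}$ for all $p\in[1,\infty]$ and $t\geq0$. If $m>1$, then there is also $C'>0$ with $K_{p,\infty}(T)\le\exp(C'T^{-1/(m-1)})$ for all $p\in[1,\infty]$ and $T\in(0,1]$.
\end{corollary}

\begin{proof}
By \cite[Theorem~2.7]{LM24}, all $g$ in the spectral subspace of $H$ for $[0,\lambda]$ satisfy $\norm g_2\le C\e^{C\sqrt\lambda}\norm{\1_Eg}_2$. By \cite{Kov01}, all $g\in L_2$ with Fourier support in $D(0,\lambda)$ satisfy $\norm g_2\le C\e^{C\lambda}\norm{\1_Eg}_2$. In both cases \eqref{eq:up} follows for $\lambda\ge1$ with $C_\lambda=\exp(C\lambda^{1/m})$. In view of Corollary~\ref{cor:single}, it remains to verify the kernel bounds.

(i) The kernel of $\e^{-tH}$ is bounded by $Ct^{-d/2}\e^{-\abs{x-y}^2/(Ct)}$ for all $t>0$, see \cite{Dav89}. This settles $s=1$. For $s<1$ we have $\e^{-tH^s}=\int_0^\infty\e^{-\tau H}\drm\pi_t(\tau)$, where the stable subordinator satisfies $\int\tau^\beta\drm\pi_t(\tau)=C_\beta t^{\beta/s}$ for all real $\beta<s$. The choices $\beta=0$, $s/2$ and $-d/2$ give Assumption~\ref{ass} with $\sigma=s$ and $\gamma=d/(2s)$.

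(ii) For $t\in(0,1]$ let $a_t(\xi)=t\,a(t^{-1/m}\xi)$. Then $\re a_t(\xi)\ge c_0\abs\xi^m-\abs{\nu_0}$ and $\abs{\partial^\alpha a_t(\xi)}\le C_\alpha(t^{1/m}+\abs\xi)^{m-\abs\alpha}$. With $\delta=\min\{m,1\}$ it follows, uniformly in $t$, that
\[
\bigl\lvert\partial^\alpha\bigl(\e^{-a_t(\xi)}-\e^{-a_t(0)-\abs\xi^2}\bigr)\bigr\rvert\le C_{\alpha,N}\abs\xi^{\delta-\abs\alpha}(1+\abs\xi)^{-N}
\]
for all $\alpha$ and $N$. A dyadic decomposition in $\xi$ shows that the inverse Fourier transform of $\e^{-a_t}$ is bounded by $C(1+\abs x)^{-d-\delta}$. After rescaling, this is \eqref{eq:poisson}.
\end{proof}

\begin{remark}
Case (i) contains the fractional Laplacian. Case (ii) contains the symbols $(a+\omega)^s+b$ of \cite[Section~4]{EGST21} whenever $\re a+\omega>0$ on $\R^d$. For these operators the open-loop stabilizability proved there is thus improved to stabilizability by bounded linear feedback, at every rate. For $p=1$ and strongly elliptic polynomials we obtain exact null-controllability, where \cite[Theorem~2.3]{BGST21} gives approximate null-controllability.
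\end{remark}

\begin{thebibliography}{AEWZ14}
\small

\bibitem[ABK08]{ABK08}
A.~Aldroubi, A.~Baskakov, and I.~Krishtal.
Slanted matrices, Banach frames, and sampling.
\emph{J. Funct. Anal.}, 255:1667--1691, 2008.

\bibitem[AEWZ14]{AEWZ14}
J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang.
Observability inequalities and measurable sets.
\emph{J. Eur. Math. Soc.}, 16:2433--2475, 2014.

\bibitem[AM21]{AM21}
P.~Alphonse and J.~Martin.
Stabilization and approximate null-controllability for a large class of diffusive equations from thick control supports.
arXiv:2101.03772, 2021.

\bibitem[Are94]{Are94}
W.~Arendt.
Gaussian estimates and interpolation of the spectrum in $L^p$.
\emph{Differential Integral Equations}, 7:1153--1168, 1994.

\bibitem[Bar87]{Bar87}
B.~A. Barnes.
The spectrum of integral operators on Lebesgue spaces.
\emph{J. Operator Theory}, 18:115--132, 1987.

\bibitem[BGST21]{BGST21}
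C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Observability and null-controllability for parabolic equations in $L_p$-spaces.
arXiv:2005.14503, 2021.

\bibitem[BPD02]{BPD02}
B.~Bamieh, F.~Paganini, and M.~A. Dahleh.
Distributed control of spatially invariant systems.
\emph{IEEE Trans. Automat. Control}, 47:1091--1107, 2002.

\bibitem[BR26]{BR26}
C.~Bombach and M.~Ragni.
Stabilizability of neural fields from thick subsets.
arXiv:2607.26883, 2026.

\bibitem[Dav89]{Dav89}
E.~B. Davies.
\emph{Heat kernels and spectral theory}.
Cambridge University Press, 1989.

\bibitem[Dom57]{Dom57}
Y.~Domar.
On the existence of a largest subharmonic minorant of a given function.
\emph{Ark. Mat.}, 3:429--440, 1957.

\bibitem[DS84]{DS84}
E.~B. Davies and B.~Simon.
Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians.
\emph{J. Funct. Anal.}, 59:335--395, 1984.

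\bibitem[DSV22]{DSV22}
A.~Dicke, A.~Seelmann, and I.~Veseli\'c.
Uncertainty principle for Hermite functions and null-controllability with sensor sets of decaying density.
arXiv:2201.11703, 2022.

\bibitem[EGST21]{EGST21}
M.~Egidi, D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Sufficient criteria for stabilization properties in Banach spaces.
arXiv:2108.09028, 2021.

\bibitem[FCZ00]{FCZ00}
E.~Fern\'andez-Cara and E.~Zuazua.
Null and approximate controllability for weakly blowing up semilinear heat equations.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 17:583--616, 2000.

\bibitem[FI96]{FI96}
A.~V. Fursikov and O.~Yu. Imanuvilov.
\emph{Controllability of evolution equations}.
Lecture Notes Series 34, Seoul National University, 1996.

\bibitem[GK14]{GK14}
K.~Gr\"ochenig and A.~Klotz.
Norm-controlled inversion in smooth Banach algebras, II.
\emph{Math. Nachr.}, 287:917--937, 2014.

\bibitem[GST20]{GST20}
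D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Sufficient criteria and sharp geometric conditions for observability in Banach spaces.
\emph{SIAM J. Control Optim.}, 58:2639--2657, 2020.

\bibitem[Hul72]{Hul72}
A.~Hulanicki.
On the spectrum of convolution operators on groups with polynomial growth.
\emph{Invent. Math.}, 17:135--142, 1972.

\bibitem[HV86]{HV86}
R.~Hempel and J.~Voigt.
The spectrum of a Schr\"odinger operator in $L_p(\R^\nu)$ is $p$-independent.
\emph{Comm. Math. Phys.}, 104:243--250, 1986.

\bibitem[HWW21]{HWW21}
S.~Huang, G.~Wang, and M.~Wang.
Characterizations of stabilizable sets for some parabolic equations in $\R^n$.
\emph{J. Differential Equations}, 272:255--288, 2021.

\bibitem[Kov01]{Kov01}
O.~Kovrijkine.
Some results related to the Logvinenko--Sereda theorem.
\emph{Proc. Amer. Math. Soc.}, 129:3037--3047, 2001.

\bibitem[Lie96]{Lie96}
G.~M. Lieberman.
\emph{Second order parabolic differential equations}.
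World Scientific, 1996.

\bibitem[LM24]{LM24}
K.~Le~Balc'h and J.~Martin.
Quantitative propagation of smallness and spectral estimates for the Schr\"odinger operator.
arXiv:2403.15299, 2024.

\bibitem[LR95]{LR95}
G.~Lebeau and L.~Robbiano.
Contr\^ole exact de l'\'equation de la chaleur.
\emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem[Mil10]{Mil10}
L.~Miller.
A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups.
\emph{Discrete Contin. Dyn. Syst. Ser. B}, 14:1465--1485, 2010.

\bibitem[MS17]{MS17}
N.~Motee and Q.~Sun.
Sparsity and spatial localization measures for spatially distributed systems.
\emph{SIAM J. Control Optim.}, 55:200--235, 2017.

\bibitem[MSST26]{MSST26}
F.~M\"unch, C.~Seifert, P.~Stollmann, and M.~Tautenhahn.
On controllability, observability and stabilizability of the heat equation on discrete graphs.
arXiv:2601.20594, 2026.

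\bibitem[Rub84]{Rub84}
J.~L. Rubio de Francia.
Factorization theory and $A_p$ weights.
\emph{Amer. J. Math.}, 106:533--547, 1984.

\bibitem[Sj\"o95]{Sjo95}
J.~Sj\"ostrand.
Wiener type algebras of pseudodifferential operators.
In \emph{S\'eminaire sur les \'Equations aux D\'eriv\'ees Partielles 1994--1995}. \'Ecole Polytechnique, 1995.

\bibitem[SS19]{SS19}
C.~E. Shin and Q.~Sun.
Polynomial control on stability, inversion and powers of matrices on simple graphs.
\emph{J. Funct. Anal.}, 276:148--182, 2019.

\bibitem[Stu93]{Stu93}
K.-T. Sturm.
On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds.
\emph{J. Funct. Anal.}, 118:442--453, 1993.

\bibitem[TWX20]{TWX20}
E.~Tr\'elat, G.~Wang, and Y.~Xu.
Characterization by observability inequalities of controllability and stabilization properties.
\emph{Pure Appl. Anal.}, 2:93--122, 2020.

\bibitem[Zab08]{Zab08}
J.~Zabczyk.
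\emph{Mathematical control theory: An introduction}.
Birkh\"auser, Boston, 2008.

\end{thebibliography}

\end{document}
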